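# Optimal sample weights for large minimum-variance portfolios under isotropic covariance drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how past returns should be weighted in a large minimum-variance portfolio when the covariance matrix changes over time. Returns are centered and conditionally Gaussian, past covariance matrices form an isotropic multiplicative random walk started from the present one, and the number of assets $M$ is comparable to the window length $N$. For deterministic weights combined with linear shrinkage, we show that the out-of-sample variance is governed by a scalar Riccati equation. When the window length is free, we find the optimal weights and the least variance by quadratures, for every nontrivial drift in the model. At a given effective shrinkage, exponential weights, and log-convex weights in general, can approach this optimum if and only if the drift is asymptotically the rank-one shock of Uhlig's volatility model. For diffusive drift of speed $\sigma$ we also solve the problem at fixed $L=N/M$. Without shrinkage and for $L>1$, the classical efficiency $1-M/N$ becomes $\sinh(\sigma)\sinh(\sigma(L-1))/(\sigma\sinh(\sigma L))$. Optimality is always meant within the class of deterministically weighted linear shrinkage portfolios.

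## I. Introduction

### A. Background and motivation

A minimum-variance portfolio built from estimated covariances is riskier than one built from the true covariances. For $M$ assets and $N>M$ independent, identically distributed Gaussian returns, the ratio of optimal to realized variance is close to $1-M/N$. The same law describes adaptive beamformers [1]. It recommends the longest possible window. In practice old returns are discounted, because the covariance matrix changes.

Rubio, Mestre and Palomar [2] analyzed portfolios that combine sample weights with linear shrinkage, for comparable $M$ and $N$, and proposed tuning the weights numerically. They mention equal, exponential and power-law weights among the usual responses to changing volatility. Their theorems, however, keep the cross-sectional covariance constant, and for independent returns equal weights are then optimal (see Theorem 4). This leaves a question. *If the whole covariance matrix moves during the window, which weights are best, and how much estimation risk remains?*

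Two classical results favor exponential weights. Foster and Nelson [3] established their optimality in fixed dimension under continuous-record asymptotics. Uhlig [4] constructed a model with one rank-one covariance shock per period in which they give the exact Bayesian filter; see also [5].

In high dimension, weighted sample covariance matrices and their shrinkage have been studied in [6]–[8]. Ding and Zheng [9] treat BEKK dynamics, with the unconditional covariance as the target. The deterministic equivalents of [10] allow a different covariance for each observation, through $N$ coupled equations that depend on the entire covariance path. Convergence rates for weighted risk minimization under drift appear in [11]. Exponentially weighted sums along matrix random walks are studied as Dufresne identities and matrix perpetuities [12]–[14]. To our knowledge, none of these works finds the optimal weight profile for a drifting covariance in the proportional regime.

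### B. Contributions and organization

We consider Gaussian returns whose covariance performs an isotropic random walk, with steps that may mix diffusion and jumps. Theorem 1 extends the minimum-variance formulas of [2] to this model. At a given effective shrinkage, the weights affect the variance through a single number, which solves a Riccati equation.

Choosing the weights is thus a control problem, and it can be solved exactly. Theorem 2 gives the solution when the window length is free. Theorem 3 is a converse to Uhlig's result: his is the only nontrivial drift in the model for which the optimal weights are exponential. Theorem 4 solves the fixed-window problem for diffusive drift.

Section II describes the model, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Data model and problem formulation

We write $\tau(A)=M^{-1}\operatorname{tr}A$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The relation $a\simeq b$ means that $a/b\to1$ in probability as $M\to\infty$. The letter $K$ denotes constants independent of $M$, which may change from line to line.

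### A. Isotropic covariance drift

Let $\Sigma\succ0$ be the deterministic covariance matrix at the decision date. The return observed $n$ periods earlier is

$$y_n=\Sigma^{1/2}G_nx_n,\qquad G_n=G_{n-1}(I+B_n)^{1/2},\qquad B_n=O_n\Lambda O_n^T,\qquad G_0=I.\tag{1}$$

The vectors $x_n$ are standard Gaussian, the matrices $O_n$ are Haar orthogonal, and all are independent. The matrix $\Lambda=\operatorname{diag}(\lambda_i)$ is deterministic and may depend on $M$.

The covariance at lag $n$ is $\Sigma_n=\Sigma^{1/2}G_nG_n^T\Sigma^{1/2}$. In each period it changes by relative amounts $\lambda_i$ along uniformly random whitened directions. This rule does not depend on the basis chosen for the assets. It will enter the results only through

$$\psi_M(u)=-\sum_{i=1}^M\frac{\lambda_i}{1+u\lambda_i},\qquad 0\le u\le1.$$

Two cases have names.

- The drift is *diffusive of speed* $\sigma$ if $\|\Lambda\|\to0$ and $\|\Lambda\|_F\to\sigma$.
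- It is of *Uhlig type* if one eigenvalue tends to $-\beta\in(-1,0)$ and the sum of squares of the others tends to zero. This is the step in [4], with its beta-distributed size replaced by its large-$M$ limit.

### B. Weighted shrinkage portfolios

Given deterministic weights $t_n\ge0$, a target $\Sigma_0\succ0$ and an intensity $\alpha\ge0$, put

$$\hat\Sigma_W=\frac1M\sum_{n=1}^Nt_ny_ny_n^T,\qquad \hat\Sigma=\hat\Sigma_W+\alpha\Sigma_0,\qquad \hat w=\frac{\hat\Sigma^{-1}\mathbf 1}{\mathbf 1^T\hat\Sigma^{-1}\mathbf 1}.$$

Up to normalization, this is the minimum-variance rule of [2] with known zero mean. The out-of-sample variance of a portfolio is $V(w)=w^T\Sigma w$.

For $\kappa\ge0$, let $w_\kappa$ be the portfolio obtained by replacing $\hat\Sigma$ with $\Sigma+\kappa\Sigma_0$. Thus $w_0$ is the true minimum-variance portfolio. Define

$$d_j(\kappa)=\tau\big[(\Sigma(\Sigma+\kappa\Sigma_0)^{-1})^j\big],\qquad j=1,2.$$

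## III. Main results: out-of-sample analysis and optimal weights

We use the following assumptions, in which $K_0$ is a fixed constant.

**(As1)** The eigenvalues of $\Sigma_0^{-1}\Sigma$ lie in $[1/K_0,K_0]$. When $\alpha=0$ this is no restriction, since one may take $\Sigma_0=\Sigma$.

**(As2)** We have $\lambda_i\ge-1+1/K_0$, $\|\Lambda\|_F\le K_0$ and $|\operatorname{tr}\Lambda|\le K_0$. Moreover, $\psi_M\to\psi$ pointwise on $[0,1]$.

**(As3)** The ratio $L=N/M$, the weights and $\alpha$ are at most $K_0$. In addition, either (i) $\alpha\ge1/K_0$ and $\sum_n t_n\ge M/K_0$, or (ii) at least $(1+1/K_0)M$ weights are at least $1/K_0$.

The functions $\psi_M$ are analytic and uniformly bounded in a complex neighborhood of $[0,1]$. By Vitali's theorem, they converge uniformly on $[0,1]$ together with their derivatives. Set

$$\sigma(u)=\sqrt{\psi'(u)}=\lim_{M\to\infty}\|\Lambda(I+u\Lambda)^{-1}\|_F .$$

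This function is either identically zero or positive on $[0,1]$. In the second case we call the drift *nontrivial*. For diffusive drift it is the constant $\sigma$.

### A. Asymptotic performance analysis

Measure lags in units of $M$ periods, and let $t(s)=t_{\lceil Ms\rceil}$. Consider on $[0,L]$ the system

$$h=\frac{tg}{1+tg},\qquad H'=-h,\qquad g'=-\psi(H)g,\qquad q'=\sigma(H)^2q^2-h(1-h),\tag{2}$$

with $H(L)=q(L)=0$. Write $d=H(0)$, $\delta=g(0)$ and $q_0=q(0)$. The remaining boundary condition is

$$d=d_1(\kappa),\qquad\text{where }\kappa=\alpha\delta/d.\tag{3}$$

We call $\kappa$ the *effective shrinkage* and $h$ the *leverage profile*.

**Theorem 1** (*Deterministic equivalents*). Under (As1)–(As3), the system (2)–(3) has a unique solution with $g>0$ and $0\le H\le1$, and

$$V(\hat w)\simeq\frac{V(w_\kappa)}{1-d_2(\kappa)(d-q_0)/d^2}.\tag{4}$$

Furthermore,

$$V(\hat w)\simeq\frac{\delta}{q_0}\,\hat w^T\hat\Sigma_W\hat w,\qquad \tau(\hat\Sigma_W\hat\Sigma^{-1})\simeq d.\tag{5}$$

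In particular, if $\alpha=0$, then $d=1$ and $V(w_0)/V(\hat w)\simeq q_0$.

*Proof.* See Appendix B. ∎

**Remark 1.** When $\psi=0$, the function $g$ is constant and (4)–(5) reduce to the minimum-variance formulas of [2]. When $\psi$ is known, (5) yields a consistent estimator of $V(\hat w)$, because $d$ determines $\delta$ and $q_0$ through (2).

### B. Optimal selection of the weights

Fixing $\kappa$ fixes $d\in(0,1]$, and minimizing (4) then means maximizing $q_0$. A common rescaling of $t$ and $\alpha$ does not change the portfolio, so we normalize $g(0)=1$.

A *design of level* $d$ is a bounded measurable profile $t\ge0$ on a finite window $[0,L]$ for which (2) has a solution with $g(0)=1$ and $H(0)=d$. Designs correspond exactly to functions $h\ge0$ with $\sup h<1$ and $\int_0^Lh=d$, through

$$H(s)=\int_s^Lh,\qquad t(s)=\frac{h(s)}{1-h(s)}\exp\Big(\int_0^s\psi(H(r))\,dr\Big).\tag{6}$$

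A design is implemented by taking $t_n$ to be the average of $t$ over $[(n-1)/M,n/M]$, with $t=0$ beyond $L$, and setting $\alpha=\kappa d$.

Define

$$q_*(u)=\int_0^u\exp\Big(-2\int_x^u\sigma(r)\,dr\Big)dx,\qquad f(u)=\sigma(u)q_*(u).\tag{7}$$

For $0\le\varepsilon<1$, solve

$$-H'=h=\varepsilon+(1-\varepsilon)f(H),\qquad H(0)=d,\tag{8}$$

up to the time $L_\varepsilon$ at which $H$ vanishes. Let $t_\varepsilon$ be the profile given by (6). For $\varepsilon=0$ the window is infinite, and we denote the profile by $t_*$.

**Theorem 2** (*Optimal weights*). Assume (As2) with nontrivial drift, and fix $d\in(0,1]$.

(a) Every design of level $d$ has $q_0\le q_*(d)$.

(b) We have $f<1$ on $[0,1]$. For $\varepsilon>0$, the profile $t_\varepsilon$ is a design with $q_0\ge q_*(d)-\varepsilon d$. Its window satisfies $L_\varepsilon=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

(c) Every sequence of designs of level $d$ with $q_0\to q_*(d)$, extended by zero, converges to $t_*$ in measure on bounded intervals.

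**Corollary 1** (*Least variance*). Assume (As1) and (As2) with nontrivial drift, and put

$$V_*=\inf_{\kappa\ge0}\frac{V(w_\kappa)}{1-d_2(\kappa)\,[d_1(\kappa)-q_*(d_1(\kappa))]/d_1(\kappa)^2}.$$

Every choice of window, weights and intensity satisfying (As3) has $V(\hat w)\ge(1-o_P(1))V_*$. For each $\eta>0$, some such choice, with $K_0$ depending on $\eta$, has $V(\hat w)\le(1+\eta)V_*$ with probability tending to one.

**Theorem 3** (*Shape of the optimal weights*). Under the hypotheses of Theorem 2, put $\rho=\sigma(0)-\psi(0)$. Then $e^{\rho s}t_*(s)$ is nondecreasing and bounded, and the following are equivalent.

1. The drift is of Uhlig type.
2. The profile $t_*$ is exponential.
3. The supremum of $q_0$ over designs of level $d$ that are positive and log-convex on their windows equals $q_*(d)$.

*Proofs.* See Appendix C. ∎

The optimal profile thus has an exponential tail, but gives recent returns no more weight than that exponential would. Equal weights, exponentials, decaying power laws and positive mixtures of exponentials are all log-convex. Outside Uhlig's case, their values of $q_0$ stay bounded away from $q_*(d)$, however their parameters and windows are tuned.

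### C. Fixed windows and calibration

**Theorem 4** (*Fixed window*). Assume (As2) with diffusive drift of speed $\sigma>0$. Let $d\in(0,1]$ and $L>d$. Among designs of level $d$ on $[0,L]$,

$$\max q_0=\frac{\sinh(\sigma d)\,\sinh(\sigma(L-d))}{\sigma\sinh(\sigma L)}.\tag{9}$$

The maximizer is unique up to null sets. It is given by (6) with

$$h(s)=\frac12-\frac{\theta/2}{1+(1-\theta^2)\sinh^2(\sigma(L-s)/2)},\qquad \theta=\frac{\tanh(\sigma(L/2-d))}{\tanh(\sigma L/2)}.\tag{10}$$

If instead $\psi=0$, the maximum is $d-d^2/L$, attained only by equal weights.

*Proof.* See Appendix D. ∎

The optimal choice depends on $\psi$ and $\Sigma$. Candidate choices can be compared without knowing either, by holding out the latest returns.

**Proposition 1.** Assume (As1)–(As3), fix $m$, and replace $t_1,\dots,t_m$ by zero. Then (4) holds with its original right-hand side, and

$$\frac{1}{V(\hat w)}\sum_{n=1}^m(\hat w^Ty_n)^2\ \Longrightarrow\ \chi^2_m .$$

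*Proof.* See Appendix E. ∎

Given a fixed finite list of candidates and $\eta>0$, select the candidate with the smallest sum of squared held-out returns. For $m$ large and then $M$ large, its variance is within a factor $1+\eta$ of the best in the list, with probability at least $1-\eta$.

## IV. Examples

For diffusive drift, $q_*(d)=(1-e^{-2\sigma d})/(2\sigma)$. Without shrinkage, (9) shows that the least limiting value of $V(\hat w)/V(w_0)$ is

$$\sigma\coth\sigma+\sigma\coth\big(\sigma(N/M-1)\big).$$

The table evaluates this formula; it is not a simulation.

| $\sigma$ | $N=1.5M$ | $N=2M$ | $N=4M$ | $N/M\to\infty$ |
|---|---|---|---|---|
| 0 | 3.000 | 2.000 | 1.333 | 1.000 |
| 0.25 | 3.031 | 2.041 | 1.414 | 1.271 |
| 1 | 3.477 | 2.626 | 2.318 | 2.313 |

For $\sigma>0$ and $\alpha=0$, the solution changes character at $N=2M$. By (10), the optimal leverage decreases with age when $N>2M$, but *increases* with age when $M<N<2M$. At $N=2M$ it is identically $1/2$. In that case, with the scale normalization $\psi(1)=0$, the optimal weights are half-Gaussian:

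$$t(s)=\exp(-\sigma^2s^2/4),\qquad 0\le s\le2.$$

For an example with jumps, let $\Lambda$ have a fixed number $p$ of eigenvalues equal to $\lambda\ne0$, the others being zero. With $\nu=2\sqrt p\,\operatorname{sgn}\lambda$, formula (7) gives

$$q_*(d)=\frac{1+\lambda d-(1+\lambda d)^{-\nu}}{\lambda(1+\nu)}.$$

Uhlig's case $p=1$, $\lambda=-\beta$ gives $d-\beta d^2$. This is the value for a stationary sample of size $M/\beta$, in agreement with the Wishart filter of [4].

## V. Conclusions

Under isotropic drift, choosing deterministic sample weights for a large minimum-variance portfolio is a solvable control problem. Exponential weighting solves it for just one type of nontrivial drift, and diffusive drift leads to a hyperbolic version of the $1-M/N$ law.

We have not treated estimated means or estimators outside the weighted linear shrinkage class. The model also fixes the present covariance. Fixing a past covariance instead makes the present one depend on the increments, and our theorems do not cover that case.

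## Appendix A. Technical preliminaries

### A. The deterministic system

Put $D_0=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. With $D=\alpha D_0$, condition (3) reads

$$\tau[(\delta D+dI)^{-1}]=1.\tag{11}$$

We need this equation for more general $D$. Call $(D,t)$ *admissible* if $0\preceq D\preceq KI$, $0\le t\le K$, $L\le K$, and one of the following holds:

- (i) $D\succeq I/K$ and $\int t\ge1/K$;
- (ii) $t\ge1/K$ on a set of measure at least $1+1/K$.

**Lemma 1.** For admissible $(D,t)$, and with either $\psi$ or $\psi_M$ and its derivative in (2), the following hold.

(a) Equations (2) and (11) have a unique solution with $g>0$. It satisfies $0\le q\le H\le1$, and $g,d,q_0\in[1/K,K]$.

(b) The triple $(d,\delta,q_0)$ is uniformly Lipschitz in $D$, $t$ and $\psi$, for the spectral, $L^1$ and $C^1$ norms respectively.

(c) Put $z=d/\delta$, $\bar Q=(D+zI)^{-1}$, $\gamma=\tau(\bar Q^2)$ and $\tilde\gamma=(d-q_0)/\delta^2$. Then $1-\gamma\tilde\gamma\ge q_0/d$. The derivative of $z$ as $D$ moves in a direction $E\succeq0$ is

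$$\dot z=\frac{\tilde\gamma\,\tau(\bar QE\bar Q)}{1-\gamma\tilde\gamma}.\tag{12}$$

*Proof.* Extend $\psi$ affinely beyond $1$, and solve (2) backward from $g(L)=e^\xi$. Since $0\le H\le L$, we have $|\log g-\xi|\le K$. The derivatives $a=\partial_\xi H$ and $b=\partial_\xi\log g$ satisfy

$$-a'=h(1-h)b,\qquad -b'=\psi'(H)a,\qquad a(L)=0,\quad b(L)=1.$$

Hence $a\ge0$, $a(0)>0$ and $1\le b\le K$. The ratio $a/b$ solves the Riccati equation, so $q=a/b\ge0$. Also $-q'\le h$, so $q\le H$.

It follows that $\xi\mapsto\delta$ is an increasing bijection onto $(0,\infty)$, and that $d=\Psi(\delta)$ for a function satisfying $\delta\Psi'(\delta)=q_0>0$. The left side of (11) is therefore a strictly decreasing function $\Phi(\delta)$.

Since $\Psi(\delta)\le K\delta$, we have $\Phi\ge1/(K\delta)$. In case (i), $\Phi\le K/\delta$. In case (ii), $\Phi\le1/\Psi<1$ for $\delta\ge K$. Thus there is a unique root, and it lies in $[1/K,K]$. At the root, (11) forces $d\le1$, so the extension of $\psi$ is not used.

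For $\delta\in[1/K,K]$ we have $t/K\le h\le1-1/K$. This gives $d\ge1/K$ and $-q'\ge h/K-Kq$, whence $q_0\ge d/K$. This proves (a).

On the same range,

$$-\delta\Phi'(\delta)=\tau[(\delta D+q_0I)(\delta D+dI)^{-2}]\ge(q_0/d)\Phi(\delta),$$

so the root is uniformly nondegenerate. Together with Gronwall's inequality for (2), this proves (b).

Finally, (11) says that $\delta=\tau(\bar Q)$. Hence $\gamma\le\delta/z$, which gives $\gamma\tilde\gamma\le1-q_0/d$. Differentiating $z=\Psi(\delta)/\delta$ and $\delta=\tau(\bar Q)$ gives $\dot z=-\tilde\gamma\dot\delta$ and $\dot\delta=-\tau(\bar QE\bar Q)-\gamma\dot z$. These imply (12). ∎

### B. Two stochastic estimates

**Lemma 2.** Let $X\succeq0$ and a diagonal matrix $\Gamma$ be deterministic, and let $A\ge2$. Suppose that $\|X\|$, $\|\Gamma\|_F$ and $|\operatorname{tr}\Gamma|$ are at most $A$, and that $1+\|X\|\Gamma_{ii}\ge1/A$ for all $i$. For Haar orthogonal $O$, put

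$$W=O\Gamma O^T,\qquad T=W(I+XW)^{-1},\qquad u=\tau(X).$$

Then $T$ is symmetric and, for a universal constant $c$ and every unit vector $a$,

$$\big\|\mathbb ET-\tau[\Gamma(I+u\Gamma)^{-1}]\,I\big\|\le A^cM^{-3/2},\qquad \mathbb E(a^TTa)^2\le A^cM^{-2}.$$

*Proof.* Implied constants in this proof are bounded by fixed powers of $A$. Both $I+uW$ and $I+X^{1/2}WX^{1/2}$ are at least $I/A$. Therefore

$$(I+XW)^{-1}=I-X^{1/2}(I+X^{1/2}WX^{1/2})^{-1}X^{1/2}W$$

has norm $O(1)$. This identity also shows that $T$ is symmetric.

If $Z$ is a Haar conjugate of a fixed symmetric matrix, orthogonal invariance gives

$$\mathbb EZ_{ij}Z_{kl}=c_1\delta_{ij}\delta_{kl}+c_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).\tag{13}$$

Contracting indices yields $(\operatorname{tr}Z)^2=c_1M^2+2c_2M$ and $\operatorname{tr}Z^2=c_1M+c_2(M^2+M)$. If $\operatorname{tr}Z$ and $\|Z\|_F$ are $O(1)$, then $c_1,c_2=O(M^{-2})$. Applying this to $Z$ and $Z^2$ gives, for unit vectors $a,b$,

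$$\mathbb E(b^TZa)^2=O(M^{-2}),\qquad\mathbb E\|Za\|^4=O(M^{-2}).\tag{14}$$

Since $T=W-W(I+XW)^{-1}XW$, the second assertion follows from (14) applied to $W$.

For the first assertion, put $Z=W(I+uW)^{-1}$, $Y=X-uI$ and

$$J=(I+YZ)^{-1}=(I+uW)(I+XW)^{-1}.$$

Then $Z$ satisfies (14), $\|J\|=O(1)$, and

$$T=ZJ=Z-ZYZ+ZYZJYZ.$$

The first term has mean $\tau[\Gamma(I+u\Gamma)^{-1}]I$. Since $\operatorname{tr}Y=0$, (13) gives $\mathbb EZYZ=(c_1+c_2)Y$, which has norm $O(M^{-2})$.

For the last term, write $Z=\sum_i\mu_io_io_i^T$, where the $o_i$ are the columns of $O$. Then

$$o_i^TYZa=\mu_i(o_i^TYo_i)(o_i^Ta)+o_i^TY(Z-\mu_io_io_i^T)a.$$

Both $o_i^TYo_i$ and $o_i^Ta$ have fourth moment $O(M^{-2})$, so the first summand has second moment $O(M^{-2})$. So does the second, by (14) applied on $o_i^\perp$ conditionally on $o_i$. Hence

$$\mathbb E\|ZYZa\|^2=\sum_i\mu_i^2\,\mathbb E(o_i^TYZa)^2=O(M^{-2}).$$

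As $\mathbb E\|Za\|^2=O(M^{-1})$, Cauchy–Schwarz gives $\mathbb E|a^TZYZJYZa|=O(M^{-3/2})$. Taking the supremum over $a$ completes the proof. ∎

Put $S_m=M^{-1}\sum_{n\le m}t_nG_nx_nx_n^TG_n^T$ and $S=S_N$.

**Lemma 3.** Assume (As1)–(As3). For every $\epsilon>0$, with probability tending to one,

$$\max_{n\le N}\|G_n^{\pm1}\|^2\le M^\epsilon,\qquad\|(S+\alpha D_0)^{-1}\|\le M^\epsilon.$$

*Proof.* The Lieb–Thirring inequality [15] states that $\operatorname{tr}(A^{1/2}BA^{1/2})^p\le\operatorname{tr}(A^pB^p)$ for $A,B\succeq0$ and integers $p\ge1$. For $C_n=G_nG_n^T$ it gives

$$\mathbb E\operatorname{tr}C_n^{\pm p}\le\tau[(I+\Lambda)^{\pm p}]\,\mathbb E\operatorname{tr}C_{n-1}^{\pm p}\le(1+K_p/M)\,\mathbb E\operatorname{tr}C_{n-1}^{\pm p}.$$

Thus $\mathbb E\operatorname{tr}C_n^{\pm p}=O(M)$ for each $p$. Markov's inequality and a union bound, with $p\epsilon>2$, prove the first claim.

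The second claim is immediate in case (i) of (As3). In case (ii), let $\omega=M^{\epsilon'}$ and condition on a path with $\|C_n^{\pm1}\|\le\omega$ for all $n$. Let $Y$ have as columns the $N'\ge(1+1/K_0)M$ vectors $G_nx_n$ with $t_n\ge1/K_0$.

For a unit vector $a$, the entries of $Y^Ta$ are independent centered Gaussians with variances in $[1/\omega,\omega]$. A $1/2$-net gives $\|Y\|\le K\sqrt{\omega M}$ with probability tending to one. Moreover,

$$\mathbb P(\|Y^Ta\|\le2r\sqrt M)\le(Kr\sqrt\omega)^{N'}.$$

The sphere has a net of mesh $r/(K\sqrt\omega)$ with at most $(3K\sqrt\omega/r)^M$ points. Take $r=\omega^{-K'}$, with $K'$ large in terms of $K_0$. The union bound over the net then tends to zero, so $S\succeq(r^2/K_0)I$ with probability tending to one. It remains to choose $\epsilon'$ small. ∎

## Appendix B. Proof of Theorem 1

### A. A first-order equivalent

We reveal the past one period at a time, and replace the unrevealed part of $S$ by a multiple of the last revealed covariance. System (2) makes the resulting resolvent almost a martingale. The idea of following a resolvent along characteristics is known from dynamical random matrix theory; see [16].

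**Proposition 2.** Let $(D,t)$ be admissible, with $D$ deterministic and $t(s)=t_{\lceil Ms\rceil}$. Compute $\bar Q$ using $\psi_M$. There is $\epsilon\in(0,1/8)$, depending only on the constants in the assumptions, with the following property. If $D\succeq M^{-\epsilon}I$, then for deterministic $\Theta\succeq0$ of bounded trace,

$$\operatorname{tr}\Theta[(S+D)^{-1}-\bar Q]=O_P(M^{-1/4}).$$

*Proof.* Put $\omega=M^\epsilon$. Let $\Omega$ denote any bound of the form $K\omega^K$, with $K$ independent of $\epsilon$. Write $H_n=H(n/M)$, $g_n=g(n/M)$ and $F_n=G_n/\sqrt{g_n}$.

We pass through the states $(m,n)=(0,0),(0,1),(1,1),(1,2),\dots,(N,N)$. In state $(m,n)$ define

$$Q=(D+S_m+H_mF_nF_n^T)^{-1},\qquad P=F_n^TQF_n,\qquad e=\tau(P)-1.$$

Initially $Q=\bar Q$, and $e=0$ by (11). In the final state $Q=(S+D)^{-1}$.

Stop the process at the first state where $|e|>1$ or $\|G_n\|^2>\omega$. Before stopping,

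$$\|Q\|\le\omega,\qquad\tau(P)\le2,\qquad\|P\|\le\min(1/H_m,\,K\omega^2).\tag{15}$$

Below, $F$ is the current $F_n$, a superscript $+$ marks the next state, and expectations are conditional on everything revealed so far.

*Drift step, from $(n-1,n-1)$ to $(n-1,n)$.* Define $W$ by $I+W=(g_{n-1}/g_n)(I+B_n)$, so that $F^+=F(I+W)^{1/2}$. Put $X=H_{n-1}P$ and $T=W(I+XW)^{-1}$. The matrix inversion lemma gives

$$Q^+=Q-H_{n-1}QFTF^TQ.$$

Therefore $\tau(P^+)=\tau[(I+W)(P-XTP)]$. Using $WXT=W-T$, we obtain

$$e^+=e+\tau[T(P-H_{n-1}P^2)].\tag{16}$$

The eigenvalue matrix of $W$ is $\Gamma=\Lambda+\vartheta(I+\Lambda)$, where (2) gives $\vartheta=\psi_M(H_{n-1})/M+O(M^{-2})$. We have $\|X\|\le1$ and $u=\tau(X)=H_{n-1}(1+e)$. Since $\sum_i|\lambda_i|\le K\sqrt M$, Taylor expansion yields

$$\operatorname{tr}[\Gamma(I+u\Gamma)^{-1}]=\psi_M(H_{n-1})-\psi_M(u)+O(M^{-1/2}).$$

Lemma 2 now gives

$$\|\mathbb ET\|\le K|e|/M+\Omega M^{-3/2}.\tag{17}$$

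*Observation step, from $(n-1,n)$ to $(n,n)$.* The matrix $Q^{-1}$ changes by $FWF^T$, where

$$W=\frac{t_ng_n}{M}x_nx_n^T-\zeta_nI,\qquad\zeta_n=H_{n-1}-H_n=\frac1M\frac{t_ng_n}{1+t_ng_n}+O(M^{-2}).$$

With $T=W(I+PW)^{-1}$, we have

$$Q^+=Q-QFTF^TQ,\qquad e^+=e-\tau(TP^2).\tag{18}$$

Condition also on $\|x_n\|$. For large $M$, Lemma 2 applies with $X=P$, $u=1+e$ and $A=K\omega^2(1+\|x_n\|^2/M)$. Averaging over $\|x_n\|$ gives

$$\mathbb E\operatorname{tr}[W(I+uW)^{-1}]=\frac{t_ng_n}{1+(1+e)t_ng_n}-\frac{t_ng_n}{1+t_ng_n}+O(M^{-1/2}),$$

and hence

$$\|\mathbb ET\|\le Kt_n|e|/M+\Omega M^{-3/2}.\tag{19}$$

In both kinds of step, Lemma 2 also gives

$$\mathbb E[\operatorname{tr}(TY)]^2\le\Omega M^{-2}(\operatorname{tr}Y)^2\tag{20}$$

for every $Y\succeq0$ determined by the current state.

*Summing the errors.* Let $e_j$ be the value of $e$ after $j$ steps of the stopped process. By (15)–(19), the conditional mean of $e_{j+1}-e_j$ is at most $c_j|e_j|/M+\Omega M^{-3/2}$ in absolute value. For a drift step we may take $c_j=K$, because $0\preceq P-H_{n-1}P^2\preceq P$. For an observation step we may take $c_j=Kt_n\min(1/H_{n-1},K\omega^2)$.

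Since $t_n/M\le K(H_{n-1}-H_n)$,

$$\frac1M\sum_jc_j\le K+K\int_0^1\min(1/x,K\omega^2)\,dx\le K(1+\log\omega).$$

By (20) and Doob's inequality, the martingale part of $e_j$ is $O_P(\Omega M^{-1/2})$ uniformly in $j$. The discrete Gronwall inequality multiplies this by at most $K\omega^K$, so

$$\max_j|e_j|=O_P(\Omega M^{-1/2}).$$

For small $\epsilon$ this tends to zero. Together with Lemma 3, it shows that with probability tending to one the process is never stopped.

Each increment of $\operatorname{tr}\Theta Q$ has the form $-\operatorname{tr}(TY)$, with $Y\succeq0$ determined by the current state and $\operatorname{tr}Y\le\Omega$. By (17) and (19), the conditional means sum to $O_P(\Omega M^{-1/2})$. By (20), the martingale part has the same order. Choose $\epsilon$ so that $\Omega=O(M^{1/4})$. ∎

### B. The variance formulas

Now let $D=\alpha D_0$ and $Q=(S+D)^{-1}$, and let $v$ be the unit vector along $\Sigma^{-1/2}\mathbf 1$. Take $\eta=M^{-\epsilon}$ and $E\in\{I,D\}$. Apply Proposition 2 at $D+\eta I$ and at $D+\eta I+\eta E$, with $\Theta=vv^T$. Subtract and divide by $\eta$.

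The random difference quotient equals $v^TQEQv+O(\eta\|Q\|^3)$. Its error vanishes by Lemma 3, used with exponent $\epsilon/4$. By Lemma 1(b) and (c), the deterministic quotient equals $v^T\bar Q(E+\dot zI)\bar Qv+O(\eta)$. The two quotients differ by $O_P(M^{-1/4}/\eta)$. Thus

$$v^TQEQv=v^T\bar Q(E+\dot zI)\bar Qv+o_P(1).\tag{21}$$

The first application alone gives $\operatorname{tr}\Theta(Q-\bar Q)=o_P(1)$ for every $\Theta$ as in Proposition 2. By Lemma 1(b), we may now replace $\psi_M$ by $\psi$.

Since $\bar Q=z^{-1}(I+\kappa D_0)^{-1}$,

$$\frac{V(\hat w)}{V(w_0)}=\frac{v^TQ^2v}{(v^TQv)^2},\qquad\frac{V(w_\kappa)}{V(w_0)}=\frac{v^T\bar Q^2v}{(v^T\bar Qv)^2},\qquad\gamma\tilde\gamma=\frac{d_2(\kappa)(d-q_0)}{d^2}.$$

The deterministic quadratic forms here are bounded above and away from zero. For $E=I$, (12) gives $1+\dot z=(1-\gamma\tilde\gamma)^{-1}$, and (21) proves (4).

For $E=D$, use $QSQ=Q-QDQ$ and $\tau(\bar QD\bar Q)=\delta-z\gamma$. Then

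$$v^TQSQv\simeq(z-\dot z)\,v^T\bar Q^2v=\frac{q_0/\delta}{1-\gamma\tilde\gamma}\,v^T\bar Q^2v\simeq\frac{q_0}{\delta}\,v^TQ^2v.$$

This is the first relation in (5). The second follows from $\tau(SQ)=1-\tau(DQ)\simeq z\tau(\bar Q)=d$. ∎

## Appendix C. Proofs of Theorem 2, Corollary 1 and Theorem 3

### A. Theorem 2

By (7), $q_*'=1-2\sigma q_*$. For a design, put $\Delta=q_*(H)-q$. Then $\Delta(L)=0$, and (2) gives

$$-\Delta'=(h-\sigma(H)q)^2-2\sigma(H)h\Delta.\tag{22}$$

Integrating,

$$\Delta(s)=\int_s^L\exp\Big(-2\int_{H(r)}^{H(s)}\sigma\Big)\big[h(r)-\sigma(H(r))q(r)\big]^2dr\ge0.\tag{23}$$

At $s=0$ this proves (a).

For (b), put $\mu_i=\lambda_i/(1+u\lambda_i)$. Then $\psi_M'=\sum\mu_i^2$ and $\psi_M''=-2\sum\mu_i^3\le2(\psi_M')^{3/2}$. In the limit $\sigma'\le\sigma^2$, so

$$\chi:=\sigma-\sigma'/\sigma\ge0,\qquad f'=\sigma(1-f)-\chi f.\tag{24}$$

It follows that $1-f(u)\ge\exp(-\int_0^u\sigma)>0$, so $t_\varepsilon$ is a design for $\varepsilon>0$. Along this design,

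$$0\le h-\sigma q=\varepsilon(1-f)+\sigma\Delta\le h.$$

Hence (22) gives $-\Delta'\le h(\varepsilon+\sigma\Delta)-2\sigma h\Delta\le\varepsilon h$, and so $\Delta(0)\le\varepsilon d$. Since $f(u)\ge u/K$,

$$L_\varepsilon=\int_0^d\frac{du}{\varepsilon+(1-\varepsilon)f(u)}=O(\log(1/\varepsilon)).$$

For (c), extend $h$, $H$ and $q$ by zero beyond $L$. If $\Delta(0)\to0$, then (23) shows that $h-\sigma(H)q\to0$ in $L^2(0,\infty)$ and that $\Delta\to0$ uniformly. Thus $-H'-f(H)\to0$ in $L^2$ on bounded intervals.

As $f$ is Lipschitz, Gronwall's inequality shows that $H$ converges locally uniformly to the solution $H_*$ of (8) with $\varepsilon=0$. Then $h\to f(H_*)$ locally in $L^2$, and (6) gives the claim. ∎

### B. Corollary 1

The lower bound follows from (4) and Theorem 2(a).

For the upper bound, let $\mathcal V(\kappa)$ be the expression under the infimum, and let $w_\infty$ be the minimum-variance portfolio of $\Sigma_0$. By (As1) and $0\le d-q_*(d)\le Kd^2$, uniformly in $M$,

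$$\mathcal V(\kappa)=V(w_0)(1+O(\kappa))\ \text{ as }\kappa\to0,\qquad \mathcal V(\kappa)=V(w_\infty)(1+O(1/\kappa))\ \text{ as }\kappa\to\infty.$$

At an arbitrarily small relative cost, we may therefore minimize over a fixed compact subset of $(0,\infty)$. At a minimizer $\kappa$, implement $t_\varepsilon$ at level $d=d_1(\kappa)$, with $\alpha=\kappa d$.

Case (i) of (As3) then holds. For fixed $\varepsilon$ these profiles are uniformly bounded and Lipschitz on their windows, so discretization changes them by $o(1)$ in $L^1$. Lemma 1(b), Theorem 1 and Theorem 2(b) give the result for small $\varepsilon$. ∎

### C. Theorem 3

In (8) we have $1-h=(1-\varepsilon)(1-f(H))$. Differentiating (6) therefore gives, for every $\varepsilon\in[0,1)$,

$$-(\log t_\varepsilon)'=R(H),\qquad R=\frac{f'}{1-f}-\psi .$$

Using (24) and $(\sigma-\psi)'=-\sigma\chi$, we obtain

$$R(u)=\rho-\int_0^u\sigma\chi-\frac{\chi(u)f(u)}{1-f(u)}.\tag{25}$$

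Thus $0\le\rho-R(u)\le Ku$. Since $H_*$ decays exponentially, $e^{\rho s}t_*(s)$ is nondecreasing and bounded.

If the drift is of Uhlig type, then $\sigma(u)=\beta/(1-\beta u)$. Hence $\chi=0$ and $R=\rho$, so $t_*$ and all the $t_\varepsilon$ are exponential on their windows. By Theorem 2(a) and (b), statement 1 implies statements 2 and 3.

Conversely, each of statements 2 and 3 implies that $\log t_*$ is convex. For statement 3, Theorem 2(c) provides log-convex designs converging almost everywhere to $t_*$. Their windows tend to infinity because $t_*>0$, and convexity passes to the continuous limit.

If $\log t_*$ is convex, then $R(H_*(s))$ is nonincreasing with limit $\rho$. So $R\ge\rho$ on $[0,d]$, and (25) forces $\chi=0$ there. The equality $\chi(0)=0$ means that $-\sum\lambda_i^3\to\sigma(0)^3$. On the other hand,

$$-\sum_i\lambda_i^3\le(-\lambda_{\min})\sum_i\lambda_i^2,\qquad\lambda_{\min}^2\le\sum_i\lambda_i^2\to\sigma(0)^2.$$

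Hence $\lambda_{\min}\to-\sigma(0)$, and the sum of squares of the other eigenvalues tends to zero. This is statement 1. ∎

## Appendix D. Proof of Theorem 4

Use the variable $r=L-s$, and denote derivatives in $r$ by dots. Then $\dot H=h$, $\dot q=h(1-h)-\sigma^2q^2$ and $0\le H\le r$. Define

$$U(r,H)=\frac{\sinh(\sigma H)\sinh(\sigma(r-H))}{\sigma\sinh(\sigma r)}.$$

Its partial derivatives are

$$U_r=\frac{\sinh^2(\sigma H)}{\sinh^2(\sigma r)},\qquad U_H=\frac{\sinh(\sigma(r-2H))}{\sinh(\sigma r)}.$$

Consequently,

$$\bar h:=\frac{1-U_H}{2}=\frac{\sinh(\sigma H)\cosh(\sigma(r-H))}{\sinh(\sigma r)}\quad\text{satisfies}\quad\bar h^2=U_r+\sigma^2U^2.$$

Along any design, $\Delta=U(r,H)-q$ tends to zero as $r\to0$ and obeys

$$\dot\Delta=(h-\bar h)^2-\sigma^2(U+q)\Delta.$$

Thus $q_0\le U(L,d)$, with equality exactly when $\dot H=\bar h(r,H)$ almost everywhere. This equation is locally Lipschitz for $r>0$, so it has at most one solution with $H=d$ at $r=L$.

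To exhibit that solution, note that $|\theta|<1$ and define $H$ by

$$\tanh(\sigma(r/2-H))=\theta x,\qquad x=\tanh(\sigma r/2).$$

Then $H=0$ at $r=0$ and $H=d$ at $r=L$. Differentiation and the double-angle formula give

$$1-2\dot H=\frac{\theta(1-x^2)}{1-\theta^2x^2}=U_H.$$

So $\dot H=\bar h$, and this is the function (10). It satisfies $|h-1/2|\le|\theta|/2$ and therefore defines a design.

If $\psi=0$, then $q_0=d-\int h^2\le d-d^2/L$ by Cauchy–Schwarz. Equality holds only for constant $h$, that is, for constant $t$. ∎

## Appendix E. Proof of Proposition 1

Deleting $m$ weights changes the profile by $O(m/M)$ in $L^1$. The first claim therefore follows from Lemma 1(b).

Fix $n\le m$ and put $C=G_nG_n^T$. The norms $\|C^{\pm1}\|$ and $\|C-I\|_F$ are bounded in terms of $m$. By orthogonal invariance, $\mathbb E\|(C-I)a\|^2=O(1/M)$ for every deterministic unit vector $a$.

Conditionally on $G_n$, the returns at lags greater than $n$ follow model (1) with $\Sigma_n$ in place of $\Sigma$. Theorem 1 holds along every admissible sequence, hence uniformly. It therefore supplies an equivalent for $\hat w^T\Sigma_n\hat w$.

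We compare this equivalent with (4). System (2) is unchanged except for the removal of $[0,n/M]$, and the functions $d_j$ change by $O(M^{-1/2})$. By the nondegeneracy shown in Lemma 1, the numbers $d$, $q_0$ and $\kappa$ change by $o(1)$. Also, with $a=(I+\kappa D_0)^{-1}v$,

$$(C+\kappa D_0)^{-1}v-a=-(C+\kappa D_0)^{-1}(C-I)a,$$

whose norm tends to zero in probability. The numerator of (4) thus changes by a factor $1+o_P(1)$. We conclude that $\hat w^T\Sigma_n\hat w\simeq V(\hat w)$.

Given all the $G_j$ and the returns at lags greater than $m$, the variables $\hat w^Ty_n$ for $n\le m$ are independent centered Gaussians with variances $\hat w^T\Sigma_n\hat w$. The $\chi_m^2$ limit follows. ∎
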